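# Two Samples Suffice: A Short Proof that Non-Interactive Private Mechanisms Need Large Databases

Claude

*Autonomous unpublished manuscript*

We revisit the separation between interactive and non-interactive private data analysis due to Dwork, McSherry, Nissim and Smith (2006; 2017).

Suppose a curator publishes one $\varepsilon$-differentially private summary of $n$ rows of $d$ bits. Their theorem says that, for most parity counting queries, the summary distinguishes databases with answer $0$ from databases with answer $n$ with advantage only $O(n^{4/3}\varepsilon^{2/3}2^{-d/3})$.

We derive the theorem from a single observation: two databases drawn for the same random query are independent outside a few rows, and group privacy limits the effect of those rows. The resulting bound, $O(\varepsilon\sqrt{n/2^d}+\varepsilon n/2^d)$, implies the original one and is tight up to a constant factor.

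## 1 Introduction

A curator who is told a counting query can answer it privately, with error $O(1/\varepsilon)$, by adding Laplace noise. A curator who must publish before seeing the query can do far less. Both facts come from Dwork et al. (2006; 2017), which we call DMNS and cite by the numbering of the journal version.

The noise-addition theorems of DMNS follow by applying the triangle inequality to a ratio of densities, and we do not claim to simplify them. Our subject is the main technical theorem of that paper, the separation (Theorem 4.1).

The original proof passes through $2n$ hybrid distributions, constraining one row at a time. Each step uses a variance computation, Chebyshev's inequality, a division of outputs into good and bad, and an optimized threshold. A union bound then combines the steps.

We treat all rows together. The square of an output probability is an average over *two* databases drawn for the same query. When the query is random, each pair of corresponding rows can be generated as two independent uniform nonzero strings, except with probability $5/2^d$. Group privacy accounts for the exceptional rows, and what remains is a moment of a binomial random variable.

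### 1.1 Contributions

**A Short Proof (Section 3)** We prove the separation by counting the solutions of two linear equations and applying group privacy. There are no hybrid distributions, bad outputs, Fourier expansions or information inequalities. The whole argument is in Sections 3.2 and 3.3. It also gives the DMNS separation for local mechanisms.

**The Exact Rate (Section 4)** For $\varepsilon\le1$, the original bound shows that constant advantage requires $n=\Omega(2^{d/4}/\sqrt\varepsilon)$. Ours gives $n=\Omega(2^d/\varepsilon)$, and two elementary mechanisms show that it cannot be improved. The proof of the separation does not depend on this section.

### 1.2 Related Work

**Hybrid Arguments.** The closest work is the DMNS proof, which is the only proof of this theorem that we know of in the literature. We keep two of its ideas: a random parity constraint treats points almost pairwise independently, and each output probability should be controlled relative to its own size.

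Later tools give better estimates for a single hybrid step. Cheu and Ullman (2021) combine a hybrid argument with an information bound of Duchi et al. (2013) to prove parity lower bounds of order $2^{d/2}$ for pan-private algorithms; see also Nissim and Yan (2021). In the present setting that approach would still need a single-row lemma followed by a sum over the hybrids, leading to a bound of order $n\varepsilon2^{-d/2}$.

**Second Moments and Couplings.** Writing a square as an average over two copies is classical. It underlies the leftover hash lemma (Impagliazzo et al., 1989) and the second-moment method for testing (Ingster and Suslina, 2003). Splitting a uniform component off a distribution is Doeblin's device from the theory of Markov chains; see Lindvall (1992). Group privacy has been applied to a random number of rows, through couplings, by Acharya et al. (2018) and Karwa and Vadhan (2018), among others. Our contribution is to apply this last idea to the pair of databases inside the second moment.

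## 2 Definitions

Let $D=\{0,1\}^d$, $N=2^d$ and $D_+=D\setminus\{0^d\}$. We write $r\odot u$ for the inner product modulo 2, and $\mathbf{SD}(P,Q)=\frac12\sum_z|P(z)-Q(z)|$ for statistical difference.

**Definition 2.1.** *A mechanism $\mathcal M$ on $D^n$ is* $\varepsilon$-differentially private *if replacing one row of its input multiplies the probability of any event by at most $e^\varepsilon$.*

Applying the definition $k$ times gives *group privacy*: if $\mathbf x$ and $\mathbf x'$ differ in at most $k$ rows, then for every output $z$,

$$e^{-\varepsilon k}\Pr[\mathcal M(\mathbf x')=z]\ \le\ \Pr[\mathcal M(\mathbf x)=z]\ \le\ e^{\varepsilon k}\Pr[\mathcal M(\mathbf x')=z].\tag{1}$$

We use discrete notation for outputs. For a general output space, take densities with respect to the sum of the finitely many distributions $\mathcal M(\mathbf x)$, and read sums over $z$ as integrals.

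A list $\mathbf r=(r_1,\dots,r_n)\in D_+^n$ specifies the query $\sum_i r_i\odot x_i$, which has sensitivity 1.

**Definition 2.2.** *For $b\in\{0,1\}$, an* $(\mathbf r,b)$-database *has independent rows, with $x_i$ uniform on the $N/2$ strings satisfying $r_i\odot x_i=b$. We write $P_{\mathbf r,b}$ for the output distribution of $\mathcal M$ on such a database.*

An $(\mathbf r,b)$-database is uniform among the databases on which the query equals $bn$. Thus $P_{\mathbf r,0}$ and $P_{\mathbf r,1}$ are Distributions 0 and 1 of DMNS.

## 3 The Separation

**Theorem 3.1.** *Let $\mathcal M$ be $\varepsilon$-differentially private on $D^n$, and put $\lambda=5n/2^d$. For $\mathbf r$ uniform in $D_+^n$,*

$$\mathbb E_{\mathbf r}\,\mathbf{SD}(P_{\mathbf r,0},P_{\mathbf r,1})\ \le\ (e^\varepsilon-1)\sqrt\lambda+(e^{2\varepsilon}-1)\lambda .$$

**Corollary 3.2 (DMNS, Theorem 4.1).** *If $\varepsilon\le1$, then at least $5/6$ of the lists $\mathbf r\in D_+^n$ satisfy*

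$$\mathbf{SD}(P_{\mathbf r,0},P_{\mathbf r,1})=O(n^{2/3}\varepsilon^{2/3}2^{-d/3}).$$

The original statement has $2/3$ in place of $5/6$, and $n^{4/3}$ in place of $n^{2/3}$. The conditions $\varepsilon\le1$ and $r_i\ne0^d$ are implicit there, and both appear in its proof. Section 3.4 checks that they lose nothing.

### 3.1 Local Mechanisms

A local mechanism releases $(Z(x_1),\dots,Z(x_n))$, using independent runs of an $\varepsilon$-differentially private map $Z$ on $D$. For these mechanisms the separation holds even when all rows are tested against the same string.

**Proposition 3.3.** *Let $\mathcal M$ be local. For at least $2/3$ of the strings $r\in D_+$, the list $\mathbf r=(r,\dots,r)$ satisfies*

$$\mathbf{SD}(P_{\mathbf r,0},P_{\mathbf r,1})\le(e^\varepsilon-1)\sqrt{60n/2^d}.$$

Since $\min(1,a)\le a^{2/3}$ for $a\ge0$, this implies the bound $O(n\varepsilon^{2/3}2^{-d/3})$ of DMNS, Proposition 4.2, again for $\varepsilon\le1$.

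### 3.2 Deriving the Results from a Second Moment

We compare both output distributions with one that does not involve the query. Let $Q$ be the output distribution of $\mathcal M$ on a uniform database in $D_+^n$. Let $\rho=\min(1,5/N)$ and $K\sim\mathrm{Binomial}(n,\rho)$.

**Lemma 3.4.** *For each bit $b$ and each output $z$,*

$$\mathbb E_{\mathbf r}\big[(P_{\mathbf r,b}(z)-Q(z))^2\big]\ \le\ Q(z)^2\;\mathbb E\big[(e^{\varepsilon K}-1)^2\big].$$

We first deduce the results above, and prove the lemma in Section 3.3.

*Proof of Theorem 3.1.* By the triangle inequality, Cauchy–Schwarz, the lemma, and $\sum_zQ(z)=1$,

$$\mathbb E_{\mathbf r}\,\mathbf{SD}(P_{\mathbf r,0},P_{\mathbf r,1})\le\frac12\sum_{b,z}\mathbb E_{\mathbf r}\,|P_{\mathbf r,b}(z)-Q(z)|\le\sqrt{\mathbb E\big[(e^{\varepsilon K}-1)^2\big]}.$$

Put $t=e^\varepsilon-1$ and $s=n\rho(e^{2\varepsilon}-1)=n\rho(2t+t^2)$, and note that $n\rho\le\lambda$. We may assume $s\le1$, since otherwise the claimed bound exceeds 1. Then

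$$\begin{aligned}\mathbb E\big[(e^{\varepsilon K}-1)^2\big]&=(1+s/n)^n-2(1+\rho t)^n+1\\&\le(1+s+s^2)-2(1+n\rho t)+1\ =\ n\rho t^2+s^2 .\end{aligned}$$

The square root is at most $t\sqrt{n\rho}+s$, which gives the theorem. □

*Proof of Corollary 3.2.* For $\varepsilon\le1$, the bound in Theorem 3.1 is $B=O(n\varepsilon2^{-d/2})$. By Markov's inequality, at least $5/6$ of the lists have statistical difference at most $\min(1,6B)\le(6B)^{2/3}$. □

*Proof of Proposition 3.3.* Let $P_{r,b}$ and $Q$ now refer to the one-row mechanism $Z$. Write $\chi^2(P,Q)=\sum_z(P(z)-Q(z))^2/Q(z)$, omitting outputs with $Q(z)=0$, which by privacy never occur. The lemma with $n=1$ gives $\mathbb E_r\,\chi^2(P_{r,b},Q)\le5t^2/N$, where $t=e^\varepsilon-1$. By Markov's inequality applied to the sum over $b$, both divergences are at most $c=30t^2/N$ for at least $2/3$ of the strings $r$.

The quantity $1+\chi^2(P,Q)=\sum_zP(z)^2/Q(z)$ is multiplicative over products, and $\mathbf{SD}\le\frac12\sqrt{\chi^2}$ by Cauchy–Schwarz. For these $r$, therefore,

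$$\mathbf{SD}(P_{r,0}^{\otimes n},P_{r,1}^{\otimes n})\le\min\big(1,\sqrt{(1+c)^n-1}\big)\le\sqrt{2nc}.\qquad\square$$

### 3.3 Proving that Two Samples Are Independent Outside a Few Rows

*Proof of Lemma 3.4.* Let $g(\mathbf x)=\Pr[\mathcal M(\mathbf x)=z]-Q(z)$. Choose $\mathbf r$ at random and, given $\mathbf r$, draw two independent $(\mathbf r,b)$-databases $\mathbf x$ and $\mathbf y$. Then

$$\mathbb E_{\mathbf r}\big[(P_{\mathbf r,b}(z)-Q(z))^2\big]=\mathbb E[g(\mathbf x)g(\mathbf y)].\tag{2}$$

The pairs $(x_i,y_i)$ are independent across $i$, because the $r_i$ are. Fix $u,v\in D_+$. These strings are either equal or linearly independent modulo 2, so the equations $r\odot u=r\odot v=b$ have at least $N/4-1$ nonzero solutions $r$. Hence

$$\Pr[(x_i,y_i)=(u,v)]\ \ge\ \frac{N/4-1}{N-1}\Big(\frac2N\Big)^2=\frac{(1-4/N)(1-1/N)}{(N-1)^2}\ \ge\ \frac{1-5/N}{(N-1)^2}.$$

The distribution of $(x_i,y_i)$ is therefore $(1-\rho)\,\mathrm{Uniform}(D_+\times D_+)+\rho\,\nu$ for some distribution $\nu$. So we may generate $(\mathbf x,\mathbf y)$ without $\mathbf r$, as follows. Mark each index independently with probability $\rho$. At marked indices, draw $(x_i,y_i)$ from $\nu$. At the others, draw $x_i$ and $y_i$ independently and uniformly from $D_+$. The number of marks is $K\sim\mathrm{Binomial}(n,\rho)$.

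Condition on the marked indices and their contents. Now $\mathbf x$ and $\mathbf y$ are independent, and each is distributed as a uniform database in $D_+^n$ with $K$ rows overwritten. Without the overwriting, the output $z$ has probability $Q(z)$. With it, by (1), the probability lies between $e^{-\varepsilon K}Q(z)$ and $e^{\varepsilon K}Q(z)$.

Thus $g(\mathbf x)$ and $g(\mathbf y)$ are conditionally independent, and each has conditional mean at most $(e^{\varepsilon K}-1)Q(z)$ in absolute value. Multiplying the two means and averaging bounds (2) as claimed. □

### 3.4 Bibliographic Notes and Discussion

**Zero Strings.** The DMNS statement counts lists in all of $D^n$, although Distribution 1 does not exist when some $r_i=0^d$. If $n\le N/6$, such lists make up at most $1/6$ of $D^n$. Corollary 3.2 then covers $2/3$ of $D^n$ even if they all count as failures. If $n>N/6$, the DMNS bound holds for *every* list for which both distributions exist, since (1) gives

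$$\mathbf{SD}\le1-e^{-\varepsilon n}\le(\varepsilon n)^{2/3}=O(n^{4/3}\varepsilon^{2/3}N^{-1/3}).$$

**Large $\varepsilon$.** Theorem 3.1 holds for all $\varepsilon$, but a bound of the DMNS form cannot. Take $n=1$ and $e^\varepsilon=N$. Output the true row with probability $N/(2N-1)$, and each other string with probability $1/(2N-1)$. The statistical difference is $(N-1)/(2N-1)\ge1/3$, while $\varepsilon^{2/3}2^{-d/3}\to0$ as $d$ grows.

**Local Mechanisms.** Rates such as that of Proposition 3.3 are available from the methods of Duchi et al. (2013). We include the proposition to show that one lemma gives both DMNS separations, and claim no novelty for its rate.

## 4 Mechanisms that Match the Bound

Each term in Theorem 3.1 corresponds to a real leak. The linear term arises because a zero row can occur only when $b=0$. The square-root term arises because a random function is slightly correlated with any given parity.

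**Proposition 4.1.** *For all $n,d\ge1$ and $0<\varepsilon\le1$, some $\varepsilon$-differentially private mechanism satisfies, for every $\mathbf r\in D_+^n$,*

$$\mathbf{SD}(P_{\mathbf r,0},P_{\mathbf r,1})=\Omega\Big(\min\big(1,\ \varepsilon\sqrt{n/N}+\varepsilon n/N\big)\Big).$$

*Proof.* It suffices to give one mechanism for each term and use the better of the two.

*The linear term.* Release the number $C$ of zero rows, plus noise with density $\frac\varepsilon2e^{-\varepsilon|y|}$. This is the Laplace mechanism of DMNS. It is private because a shift by 1 changes the density by a factor of at most $e^\varepsilon$.

If $b=1$, then $C=0$ and the output is negative with probability $1/2$. If $b=0$, then $C\sim\mathrm{Binomial}(n,2/N)$ and that probability is

$$\tfrac12\,\mathbb E\,e^{-\varepsilon C}=\tfrac12\big(1-\tfrac2N(1-e^{-\varepsilon})\big)^n\le\tfrac12e^{-\varepsilon n/N}.$$

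The difference is $\Omega(\min(1,\varepsilon n/N))$.

*The square-root term.* For each $i$, release an independent uniformly random function $h_i:D\to\{\pm1\}$ and the sign $w_i=\eta_ih_i(x_i)$. Here the $\eta_i$ are independent hidden signs of mean $\tau=(e^\varepsilon-1)/(e^\varepsilon+1)$. This is randomized response (Warner, 1965), and it is private because $(1+\tau)/(1-\tau)=e^\varepsilon$.

An analyst who knows $\mathbf r$ computes

$$W_i=\sum_{u\in D}(-1)^{r_i\odot u}h_i(u),\qquad T_i=w_i\operatorname{sgn}(W_i),$$

using a fair coin for the sign when $W_i=0$. The $N$ summands of $W_i$ are independent uniform signs, so each has correlation $\mathbb E|W_i|/N$ with $\operatorname{sgn}(W_i)$. The summand at $u=x_i$ is $(-1)^bh_i(x_i)$. Hence the $T_i$ are independent signs of mean $(-1)^b\beta$, where $\beta=\tau\,\mathbb E|W_i|/N$. Hölder's inequality gives

$$\mathbb E|W_i|\ge(\mathbb EW_i^2)^{3/2}/(\mathbb EW_i^4)^{1/2}\ge\sqrt{N/3},$$

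so $\beta=\Omega(\varepsilon/\sqrt N)$.

Let $m=2k+1$ be the largest odd integer at most $n$. For $m$ independent signs of mean $\gamma$, the probability of a positive majority equals $1/2$ at $\gamma=0$ and has derivative $m\binom{2k}{k}2^{-m}(1-\gamma^2)^k$. This derivative is nonnegative, and it is $\Omega(\sqrt m)$ for $|\gamma|\le m^{-1/2}$. The majority of $T_1,\dots,T_m$ therefore distinguishes the two values of $b$ with advantage $\Omega(\min(1,\varepsilon\sqrt{n/N}))$. □
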